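\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eig}{eig}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ro}{\mathfrak{R}^{\star}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\AV}{\mathrm{AV}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{^{\top}}
\newcommand{\e}{\varepsilon}

\title{The oracle risk of multi-task kernel ridge regression\\ for arbitrary kernels, tasks and regularization matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

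\begin{document}
\maketitle

\begin{abstract}
We determine the oracle risk of multi-task kernel ridge regression within a factor $2$, with no assumption on the kernel, the regression functions, the sample size or the number of tasks. The regularization matrix may range over the whole positive definite cone, or over any of the usual structured families. The formula balances the variance against each eigenvalue of a bias matrix, and its constants are optimal. Under polynomial decay we obtain the exact asymptotic constant. This closes the gap in a theorem of Solnon (2013), which treats one two-parameter family, and yields exact comparisons between multi-task and single-task oracles. Finally, we identify at every signal the price of learning the matrix from the data. For kernels with polynomial decay, our formula plus this price is a minimax risk, up to constants.
\end{abstract}

\tableofcontents

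\section{Introduction}

When several regression problems are observed on the same inputs, each of them may carry information on the others. Multi-task methods try to use this information, whereas single-task methods solve the problems separately. Pooling can help a great deal, and it can also do harm. We want to measure its effect on kernel ridge regression for an arbitrary collection of tasks.

That joint estimation can lower a total quadratic risk has been known since Stein \cite{stein}, and Efron and Morris \cite{em} gave a matrix version of the phenomenon. In ridge regression, $p$ tasks are coupled through a $p\times p$ regularization matrix \cite{bz,emp}, which one may try to learn \cite{aep,dinuzzo}. Solnon, Arlot and Bach \cite{sab} proved oracle inequalities for a matrix selected in a finite set or in a jointly diagonalizable set. Such inequalities refer to the \emph{oracle risk}, the smallest risk available in the set, and so lead one to ask what its value is.

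Solnon \cite{solnon} answered this for the two-parameter family that penalizes the mean of the tasks and their dispersion. He assumes that the eigenvalues of the kernel matrix are $ni^{-2\beta}$, and that the squared mean and the variance of the tasks on the $i$th eigenvector are $C_1ni^{-2\delta}$ and $C_2ni^{-2\delta}$. His main result \cite[Theorem~1]{solnon} is
\begin{equation}\label{eq.old}
\alpha\Psi\le \Ro_{\AV}\le 2^{1/2\delta}\Psi,\qquad
\Psi=\kappa(\beta,\delta)\Big(\frac{\sigma^2}{np}\Big)^{1-1/2\delta}\Big[C_1^{1/2\delta}+(p-1)^{1-1/2\delta}C_2^{1/2\delta}\Big],
\end{equation}
where $\kappa(\beta,\delta)$ is explicit and $\alpha\in(0,1)$. The upper bound is stated for $1<2\delta<4\beta+1$. The lower bound is stated for $2<2\delta<4\beta$, $p\le n\sigma^2$ and $n$ large. The same paper shows that one outlying task can ruin this family, and asks for a study of the risk over richer sets of matrices.

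Much has been learned since about a scalar regularization parameter. Li, Gan, Shi and Lin \cite{lgsl} give asymptotically exact error curves for a single task under random design. Meunier et al.\ \cite{meunier} give optimal rates and saturation for vector-valued outputs, and Shabanzadeh, Wu and Mondelli \cite{swm} analyse ridge transfer from one task to another. Risk bounds are available for reduced-rank kernel regression \cite{wz,brogat}. The closest work on matrix-valued shrinkage is that of Matsuda \cite{matsuda}. He compares the Efron--Morris estimator with the explicit linear oracle of a single block, which corresponds here to an identity kernel matrix, and deduces exact adaptive minimaxity on multivariate Sobolev ellipsoids for fixed $p$. For a general kernel, the oracle over all matrices involves a nonconvex optimization over the orthogonal group. We know of no earlier two-sided evaluation of it.

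Our main result, Theorem~\ref{thm.main}, is such an evaluation. It goes beyond \eqref{eq.old} in three ways. It needs no assumption on the kernel, the tasks, $n$ or $p$. It covers the whole cone of matrices, as well as the family of \cite{solnon} and many others. Its constants, $1$ and $2$, are universal and optimal. Under polynomial decay, Theorem~\ref{thm.poly} gives the exact constant for all these families. In particular, both constants in \eqref{eq.old} can be replaced by $1+o(1)$, on a larger range of parameters.

Section~\ref{sec.model} sets up the model, and Section~\ref{sec.dec} expresses the risk through a bias matrix. The two theorems above are in Section~\ref{sec.oracle}, and Section~\ref{sec.comp} uses them to compare multi-task and single-task oracles. Section~\ref{sec.est} determines when an estimator can reach the oracle over the whole cone. The longer proofs are in the appendices.

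\medskip\noindent The following notation is used throughout.
\begin{itemize}
\item $\mathcal S_p$ is the space of symmetric $p\times p$ matrices, and $\preceq$ is the semidefinite order. For $X\in\mathcal S_p$, $\eig_kX$ is the $k$th largest eigenvalue. All projections are orthogonal.
\item $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (Frobenius) norm and inner product. The operator and nuclear norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_*$.
\item $\mathbf 1=(1,\dots,1)\T\in\R^p$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, and $1/2\delta$ means $1/(2\delta)$.
\end{itemize}

\section{Multi-task kernel ridge regression}\label{sec.model}

\subsection{Model and estimator}

The model is that of \cite{solnon}. The inputs $X_1,\dots,X_n$ are fixed, and we observe
\[
Y=F+E\in\R^{n\times p},
\]
where $F_{ij}=f^j(X_i)$ and the entries of $E$ are independent $\mathcal N(0,\sigma^2)$ variables. Let $\mathcal F$ be a reproducing kernel Hilbert space with kernel matrix $K\ne0$ on the inputs. Let $\gamma_1\ge\dots\ge\gamma_n\ge0$ be the eigenvalues of $K$. In an orthonormal eigenbasis of $K$, let $h_i\in\R^p$ collect the $i$th coordinates of the $p$ columns of $F$.

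For a positive definite $M\in\mathcal S_p$, the estimator $\widehat F_M$ is the matrix of fitted values of the minimizer over $g\in\mathcal F^p$ of
\begin{equation}\label{eq.crit}
\frac1{np}\sum_{i,j}\big(Y_{ij}-g^j(X_i)\big)^2+\sum_{j,l}M_{jl}\langle g^j,g^l\rangle_{\mathcal F}.
\end{equation}
The single-task smoother is $A_\lambda=K(K+n\lambda I_n)^{-1}$, extended by continuity to $\lambda\in[0,\infty]$.

\subsection{Families of regularization matrices}

\begin{definition}
A \emph{family} is a linear subspace $\M\subset\mathcal S_p$ that contains $I_p$ and the square of each of its elements. We write $\Pi$ for the orthogonal projection of $\mathcal S_p$ onto $\M$. The oracle risk of $\M$ is
\[
\Ro(\M)=\inf_{M\in\M,\ M\succ0}\ \frac1{np}\E\|\widehat F_M-F\|^2 .
\]
\end{definition}

These are the quadratic subspaces of Seely \cite{seely}. Three of them will be used repeatedly.
\begin{itemize}
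\item The diagonal matrices give the single-task oracle risk $\Ro_{\ST}$, each task having its own parameter. Here $\Pi$ extracts the diagonal.
\item For $p\ge2$, the span of $\bar P=\mathbf 1\mathbf 1\T/p$ and $I_p-\bar P$ gives the risk $\Ro_{\AV}$ of \eqref{eq.old}. Here
\[
\Pi X=\tr(\bar PX)\,\bar P+\frac{\tr((I_p-\bar P)X)}{p-1}\,(I_p-\bar P).
\]
\item The whole space $\mathcal S_p$ gives $\Ro_{\full}$, the smallest risk of any estimator of the form \eqref{eq.crit}. Here $\Pi$ is the identity.
\end{itemize}
Other examples are the block-diagonal matrices, the polynomials in a graph Laplacian, and the matrices invariant under a group of permutations of the tasks. The following facts are standard.

\begin{lemma}\label{lem.alg}
If $X,Q\in\M$, then $QXQ$ and the eigenprojections of $X$ belong to $\M$. The map $\Pi$ preserves the order $\preceq$.
\end{lemma}
\begin{proof}
By polarization, $\M$ is stable under $Q\circ X=QX+XQ$. Hence it contains all polynomials in $X$, and $2QXQ=Q\circ(Q\circ X)-Q^2\circ X$. Let $Z\succeq0$, and let $P\in\M$ project onto the negative eigenspaces of $\Pi Z$. Then $\tr(P\,\Pi Z)=\tr(PZ)\ge0$, so $P=0$.
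\end{proof}

\section{Matrix decomposition of the risk}\label{sec.dec}

For $\lambda\in[0,\infty]$, define the \emph{bias matrix} and the \emph{variance} by
\[
B(\lambda)=F\T(I_n-A_\lambda)^2F=\sum_{i=1}^n\Big(\frac{n\lambda}{\gamma_i+n\lambda}\Big)^2h_ih_i\T,
\qquad v(\lambda)=\sigma^2\tr A_\lambda^2 .
\]
Both are continuous. The function $v$ decreases strictly from $\sigma^2\operatorname{rank}K$ to $0$, and
\begin{equation}\label{eq.mono}
B(\lambda)\preceq B(a\lambda)\preceq a^2B(\lambda)\qquad(a\ge1).
\end{equation}
A \emph{resolution} in $\M$ is a finite list of pairs $(\lambda_l,P_l)$, where $\lambda_l\in[0,\infty]$ and the $P_l\in\M$ are mutually orthogonal projections with sum $I_p$.

\begin{property}\label{prop.dec}
For every family $\M$,
\begin{equation}\label{eq.dec}
np\,\Ro(\M)=\inf\ \sum_l\tr\big(P_l\,[\Pi B(\lambda_l)+v(\lambda_l)I_p]\big),
\end{equation}
where the infimum is over the resolutions in $\M$. We call the sum the \emph{cost} of the resolution.
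\end{property}
\begin{proof}
By Lemma~\ref{lem.alg}, the positive definite elements of $\M$ are the matrices $M=p^{-1}\sum_l\lambda_lP_l$ given by resolutions with $0<\lambda_l<\infty$. In an orthonormal eigenbasis of $M$, criterion \eqref{eq.crit} splits into $p$ single-task criteria. Thus $\widehat F_M=\sum_lA_{\lambda_l}YP_l$, and
\[
\E\|\widehat F_M-F\|^2=\sum_l\tr\big(P_l[B(\lambda_l)+v(\lambda_l)I_p]\big).
\]
Since $P_l\in\M$, we may replace $B$ by $\Pi B$. The values $0$ and $\infty$ are allowed by continuity.
\end{proof}

\section{Precise value of the multi-task oracle risk}\label{sec.oracle}

\subsection{Arbitrary kernels and tasks}

\begin{definition}
For $1\le k\le p$, let $b_k(\lambda)=\eig_k\Pi B(\lambda)$, and
\[
t_k=\min_{\lambda\in[0,\infty]}\big\{b_k(\lambda)\vee v(\lambda)\big\},\qquad
r_k=\min_{\lambda\in[0,\infty]}\big\{b_k(\lambda)+v(\lambda)\big\}.
\]
We call $t_1\ge\dots\ge t_p$ the \emph{balance levels}, and set $T(\M)=t_1+\dots+t_p$.
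\end{definition}

If $K$ is invertible, then $b_k(0)=0$ and $b_k$ meets $v$ exactly once. The balance levels are then the values of $v$ at the $p$ solutions of
\[
\det\big(\Pi B(\lambda)-v(\lambda)I_p\big)=0,
\]
each solution being counted with the dimension of the null space.

When the matrices $\Pi B(\lambda)$ commute, the problem splits into scalar ones, and comparing the oracle risk with $T(\M)$ is the classical balancing of bias and variance. In general the eigenvectors of $\Pi B(\lambda)$ turn with $\lambda$, and those attached to the different balance levels are not orthogonal. The next two properties show that nothing is lost because of this.

\begin{property}\label{prop.low}
Every resolution in $\M$ has cost at least $t_1+\dots+t_p$.
\end{property}
\begin{proof}
See Appendix~\ref{app.main}. The idea is to merge the biases, which are evaluated at different parameters, into one positive semidefinite matrix with the same total trace.
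\end{proof}

\begin{property}\label{prop.up}
Some resolution in $\M$ has cost at most $r_1+\dots+r_p$.
\end{property}
\begin{proof}
See Appendix~\ref{app.main}. The resolution is built in at most $p$ steps, each made of a minimization over one real parameter and an eigendecomposition.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm.main}
For every $n$, $p$, $\sigma^2$, $K$, $F$ and every family $\M$,
\[
\frac{T(\M)}{np}\ \le\ \Ro(\M)\ \le\ \frac1{np}\sum_{k=1}^pr_k\ \le\ \frac{2\,T(\M)}{np}.
\]
For each $p$ and each $\M$, the constants $1$ and $2$ are the best possible.
\end{theorem}
\begin{proof}
The inequalities follow from Properties~\ref{prop.dec}--\ref{prop.up} and from $r_k\le2t_k$. For optimality, take $n\ge p$, $K=I_n$ and $F\T F=\theta^2n\sigma^2I_p$ with $\theta>0$. Then $A_\lambda=aI_n$, where $a$ ranges over $[0,1]$, so $\Pi B=(1-a)^2\theta^2n\sigma^2I_p$ and $v=a^2n\sigma^2$. Hence
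\[
\Ro(\M)=\frac{\sigma^2\theta^2}{1+\theta^2},\qquad \frac{T(\M)}{np}=\frac{\sigma^2\theta^2}{(1+\theta)^2}.
\]
The ratio is $2$ at $\theta=1$ and tends to $1$ as $\theta\to0$.
\end{proof}

\begin{rem}
Only the first two moments of $E$ are used. Moreover, the proofs of Properties~\ref{prop.low} and~\ref{prop.up} use only the positivity, monotonicity and continuity of $B$ and $v$. They therefore apply to other continuous families of ordered smoothers \cite{kneip}, such as gradient flow, with \eqref{eq.dec} as the definition of the oracle.
\end{rem}

\subsection{The exact constant under polynomial decay}

In this subsection $4\beta>1$, $1<2\delta<4\beta+1$, and
\begin{equation}\label{HK}\tag{H$_K$}
\gamma_i=ni^{-2\beta}\qquad(1\le i\le n).
\end{equation}
The tasks need to decay polynomially only on average. We assume that there are a matrix $\Gamma\succeq0$ and a nonnegative sequence $\omega_m\to0$ such that
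\begin{equation}\label{HG}\tag{H$_\Gamma$}
(1-\omega_m)\,\Pi\Gamma\ \preceq\ \frac1m\sum_{i=1}^m\frac{i^{2\delta}}n\,\Pi(h_ih_i\T)\ \preceq\ (1+\omega_m)\,\Pi\Gamma\qquad(1\le m\le n).
\end{equation}
Thus $\Gamma$ is a second-moment matrix of the tasks. By Lemma~\ref{lem.alg}, if \eqref{HG} holds for $\mathcal S_p$, it holds for every family. Put
\[
J_1=\int_0^\infty\frac{y^{4\beta-2\delta}\,dy}{(1+y^{2\beta})^2},\qquad
J_2=\int_0^\infty\frac{dy}{(1+y^{2\beta})^2},
\]
\[
\kappa=\min_{x>0}\big\{J_1x^{1-2\delta}+J_2x\big\}=2\delta(2\delta-1)^{1/2\delta-1}J_1^{1/2\delta}J_2^{1-1/2\delta}.
\]
The substitution $u=y^{2\beta}$ shows that $\kappa$ is the constant $\kappa(\beta,\delta)$ of \cite{solnon}. That constant is infinite when $4\beta\le1$, so no case of \eqref{eq.old} with a finite bound is excluded.

\begin{theorem}\label{thm.poly}
Let $\M$ be a family, assume \eqref{HK} and \eqref{HG}, and let $d_k=(n\eig_k(\Pi\Gamma)/\sigma^2)^{1/2\delta}$.
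\begin{enumerate}
\item[(i)] There is $c$, depending only on $(\beta,\delta,\omega)$, such that for $n\ge c$,
\[
\frac1c\sum_{k=1}^p\big(d_k^{2\delta}\wedge d_k\wedge n\big)\le\frac{np}{\sigma^2}\,\Ro(\M)\le c\sum_{k=1}^p\big(d_k^{2\delta}\wedge d_k\wedge n\big).
\]
\item[(ii)] For every $\e>0$ there is $L$, depending only on $(\e,\beta,\delta,\omega)$, such that if $d_1\le n/L$,
\[
\Big|\frac{np}{\sigma^2}\,\Ro(\M)-\kappa\sum_{k=1}^pd_k\Big|\le\e\sum_{k=1}^pd_k+L\sum_{k=1}^p(d_k\wedge1).
\]
\end{enumerate}
In particular, fix $(\beta,\delta,\omega)$ and let all other parameters vary. If $d_1=o(n)$ and the smallest nonzero $d_k$ tends to infinity, then
\begin{equation}\label{eq.exact}
\Ro(\M)\sim\kappa\Big(\frac{\sigma^2}n\Big)^{1-1/2\delta}\ \frac1p\tr\big[(\Pi\Gamma)^{1/2\delta}\big].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app.poly}.
\end{proof}

\begin{cor}\label{cor.old}
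Assume \eqref{HK}, and suppose that the coordinates of $h_i$ have squared mean $C_1ni^{-2\delta}$ and variance $C_2ni^{-2\delta}$. Fix $\sigma^2$ and $(C_1,C_2)\ne(0,0)$. If $n\to\infty$ and $2\le p=o(n^{2\delta-1})$, then $\Ro_{\AV}/\Psi\to1$.
\end{cor}
\begin{proof}
For the family AV, \eqref{HG} holds with $\omega=0$ and $\Gamma=pC_1\bar P+\frac p{p-1}C_2(I_p-\bar P)$. The nonzero $d_k$ tend to infinity and are $o(n)$, and the right-hand side of \eqref{eq.exact} equals $\Psi$.
\end{proof}

\begin{rem}
The conditions $\delta>1$ and $p\le n\sigma^2$ of the lower bound in \eqref{eq.old} imply $p=o(n^{2\delta-1})$. Corollary~\ref{cor.old} also covers the ranges $1<2\delta\le2$ and $4\beta\le2\delta<4\beta+1$, which that bound leaves open. Theorem~\ref{thm.poly}(i) gives the order of the risk for all $p$, $C_1$, $C_2$ and $\sigma^2$, including the regimes where $\Psi$ is not the right order.
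\end{rem}

\section{Multi-task against single-task}\label{sec.comp}

Let $F\neq0$ and $\rho(\M)=\Ro(\M)/\Ro_{\ST}$. We use the subscripts ST, AV and full for $\rho$ and $T$ as we do for $\Ro$.

\subsection{Value of the ratio}

Applying Theorems~\ref{thm.main} and~\ref{thm.poly} to $\M$ and to the diagonal matrices gives the following.

\begin{cor}\label{cor.rho}
For every $K$, $F\ne0$ and $\M$,
\[
\frac12\,\frac{T(\M)}{T_{\ST}}\le\rho(\M)\le2\,\frac{T(\M)}{T_{\ST}}.
\]
Suppose that \eqref{HK} holds and that \eqref{HG} holds for $\mathcal S_p$, with $p$, $\sigma^2$, $\omega$ and $\Gamma\ne0$ fixed. Then
\begin{equation}\label{eq.rho}
\lim_{n\to\infty}\rho(\M)=\frac{\tr[(\Pi\Gamma)^{1/2\delta}]}{\sum_j\Gamma_{jj}^{1/2\delta}}.
\end{equation}
\end{cor}

So, along any sequence of problems, some multi-task ridge oracle improves on the single-task oracle by an unbounded factor if and only if $T_{\full}/T_{\ST}\to0$. The first quantity is computed from the eigenvalues of $B(\lambda)$, the second from its diagonal. For the full family, the limit \eqref{eq.rho} is less than $1$ unless $\Gamma$ is diagonal. Indeed, Jensen's inequality gives $(\Gamma^{1/2\delta})_{jj}\le\Gamma_{jj}^{1/2\delta}$, with equality only if the $j$th basis vector is an eigenvector of $\Gamma$.

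\begin{ex}
Let $h_i=\sqrt n\,i^{-\delta}(\sqrt{C_1}\,\mathbf 1+\sqrt{C_2}\,\xi_i)$, where $C_1,C_2>0$ and the vectors $\xi_i$ consist of independent uniform signs. This is Setting~A of \cite{solnon}, studied there by simulation only. By the strong law of large numbers, \eqref{HG} holds almost surely for $\mathcal S_p$, with $\Gamma=C_1\mathbf 1\mathbf 1\T+C_2I_p$. With $r=C_2/C_1$, both $\rho_{\AV}$ and $\rho_{\full}$ converge almost surely to
\[
\frac{(p+r)^{1/2\delta}+(p-1)r^{1/2\delta}}{p\,(1+r)^{1/2\delta}}<1 .
\]
\end{ex}

\begin{ex}
Suppose that the diagonal entries of $\Gamma$ are of order $1$ and that $\eig_k\Gamma$ is of order $pk^{-2s}$, with $s>1/2$. The limit of $\rho_{\full}$ is of order $p^{1/2\delta-1}\sum_{k\le p}k^{-s/\delta}$. The gain is that of a sample of size $np$, namely $p^{1/2\delta-1}$, exactly when $s>\delta$.
\end{ex}

\subsection{The largest gain and the largest loss}

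For arbitrary tasks, the range of $\rho$ depends on the kernel.

\begin{property}\label{prop.range}
We always have $1/p\le\rho(\M)\le p$. Assume \eqref{HK} with $4\beta>1$, and fix $p\ge2$ and $\sigma^2$. Along any sequence of signals with $\Ro_{\ST}\to0$ and $n\Ro_{\ST}\to\infty$, every limit point of $\rho(\M)$ lies in
\[
\big[\,p^{-4\beta/(4\beta+1)},\ p^{4\beta/(4\beta+1)}\,\big].
\]
For the family AV, neither endpoint can be improved.
\end{property}
\begin{proof}
See Appendix~\ref{app.range}.
\end{proof}

\section{Risk of a data-driven estimator}\label{sec.est}

The full oracle is never worse than the single-task oracle, but it uses a basis of $\R^p$ that depends on $F$. Let $s_k^2=\eig_k(F\T F)$. We show that the price of not knowing this basis is
\[
\Delta(F)=\sum_{k=1}^p\big(s_k^2\wedge p\sigma^2\big).
\]
In this section $\sigma^2$ is known, whereas \cite{sab} estimates the noise.

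\subsection{An oracle inequality over the whole cone}

Let $N=\operatorname{rank}K$. For $m=0,\dots,N$, define $\mu_m$ by $v(\mu_m)=m\sigma^2$ and let $S_m=A_{\mu_m}$. In particular $S_0=0$. A \emph{weight} is a list $W=(W_0,\dots,W_N)$ of positive semidefinite $p\times p$ matrices with sum $I_p$. It is \emph{projective} if all the $W_m$ are projections. For $a>0$, put
\[
\operatorname{crit}(W)=\sum_{m=0}^N\tr(W_mU_m),\qquad
U_m=Y\T(I_n-S_m)^2Y+\sigma^2\big(2\tr S_m+a\,1_{\{m\ge1\}}\big)I_p .
\]
Let $\widehat W$ be a measurable minimizer, either among projective weights or among all weights, and let
\[
\widetilde F=\sum_mS_mY\widehat W_m .
\]
In the first case $\widetilde F$ is a ridge estimator, with the parameters $0$ and $\infty$ allowed. It is selected by Mallows' criterion \cite{mallows} with a rank penalty in the spirit of \cite{bsw}. In the second case $\widehat W$ solves a semidefinite program. This relaxation is the passage from projective to general measurements in quantum detection \cite{ykl}.

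\begin{theorem}\label{thm.est}
There are absolute constants $c_1,c_2$ such that, for every $\e\in(0,1]$, every $K$ and every $F$, both versions of $\widetilde F$ with $a=c_1p/\e^2$ satisfy
\[
\frac1{np}\E\|\widetilde F-F\|^2\le(1+\e)\,\Ro_{\full}+\frac{c_2}{\e^3}\,\frac{\Delta(F)+\sigma^2}{np}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app.est}.
\end{proof}

\subsection{Optimality among all estimators}

Neither $\Ro_{\full}$ nor $\Delta$ changes when $F$ is replaced by $FO$ with $O$ orthogonal. Writing $B_G$ for the bias matrix of a signal $G$, we also consider the class of signals that are at least as regular as $F$:
\[
\Theta(F)=\big\{G\in\R^{n\times p}:\ \eig_kB_G(\lambda)\le\eig_kB_F(\lambda)\text{ for all }k\text{ and }\lambda\big\}.
\]
Let $N(\lambda)=\#\{i:\gamma_i\ge n\lambda\}$.

\begin{theorem}\label{thm.minimax}
Let $p\ge2$ and $F\in\R^{n\times p}$.
\begin{enumerate}
\item[(i)] Every estimator $\widehat F$ satisfies $\sup_O\E_{FO}\|\widehat F-FO\|^2\ge\Delta(F)/8$, where $O$ ranges over the orthogonal matrices.
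\item[(ii)] Suppose that $\|F\|\ge\sigma$, that $K$ is invertible, and that $\tr A_\lambda^2\le c_K(1+N(\lambda))$ for all $\lambda$, with $c_K\ge1$. Then, for an absolute constant $c$,
\[
\frac{T_{\full}+\Delta(F)}{c\,c_K}\le\inf_{\widehat F}\sup_{G\in\Theta(F)}\E_G\|\widehat F-G\|^2\le c\,\big(T_{\full}+\Delta(F)\big),
\]
where $T_{\full}$ is computed at $F$. The upper bound is achieved by $\widetilde F$ with $\e=1$, which does not depend on $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app.minimax}.
\end{proof}

Under \eqref{HK} with $4\beta>1$, the condition on $K$ holds with $c_K=1\vee J_2$. Indeed, with $x=\lambda^{-1/2\beta}$ we have $\tr A_\lambda^2\le n\wedge J_2x$ and $N(\lambda)=n\wedge\lfloor x\rfloor$.

\begin{ex}
Assume \eqref{HK} and $2\le2\delta<4\beta+1$, and fix $\sigma^2$. Let $h_i=\sqrt n\,i^{-\delta}z$, where $z\in\{-1,1\}^p$ is unknown. For large $n$ we have $\Delta(F)=p\sigma^2$. By Theorems~\ref{thm.poly}(i) and~\ref{thm.est}, the risk of $\widetilde F$ is $O((np)^{1/2\delta-1}+1/n)$. This is $o(\Ro_{\ST})$ whenever $n,p\to\infty$, at any relative speed. By comparison, \cite[Corollary~5]{solnon} requires $p\le\sigma^2n^{1/4\delta}$ and tasks close to their mean.

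If $p=o(n^{1/(2\delta-1)})$, the risk of $\widetilde F$ is at most $(1+\e+o(1))\Ro_{\full}$. If $p/n^{1/(2\delta-1)}\to\infty$, Theorem~\ref{thm.minimax}(i) shows that no estimator has risk $O(\Ro_{\full})$ on all rotations of $F$.
\end{ex}

\section{Conclusion}

Within a factor $2$, the oracle risk of multi-task kernel ridge regression depends only on the variance $v(\lambda)$ and on the eigenvalues of the projected bias matrix $\Pi B(\lambda)$. Under polynomial decay it is asymptotically a multiple of $\tr[(\Pi\Gamma)^{1/2\delta}]$. A small family loses what its projection $\Pi$ discards, and can be polynomially worse in $p$ than the single-task oracle. The full family discards nothing, but learning in it costs $\Delta(F)/(np)$.

We have kept the fixed common design and the isotropic noise of \eqref{eq.old}. A known noise covariance can be removed by whitening, but this changes the loss. We do not know a formula with universal constants for correlated noise and the unweighted loss, or for designs that differ between tasks.

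\appendix
\part*{Appendices}

\section{Proofs of Properties~\ref{prop.low} and~\ref{prop.up}}\label{app.main}

Write $X(\lambda)=\Pi B(\lambda)$. By Lemma~\ref{lem.alg}, $X$ is positive semidefinite and nondecreasing.

\begin{proof}[Proof of Property~\ref{prop.low}]
Split the projections of the resolution into projections of rank one. We obtain an orthonormal basis $u_1,\dots,u_p$ and parameters $\lambda_1\le\dots\le\lambda_p$ such that the cost is
\[
\sum_ju_j\T X(\lambda_j)u_j+\sum_jv(\lambda_j).
\]
Let $Q_l=\sum_{j\ge l}u_ju_j\T$. Let $Z_1=X(\lambda_1)$ and $Z_l=X(\lambda_l)-X(\lambda_{l-1})$ for $l\ge2$, so that every $Z_l\succeq0$. Define
\[
G=\sum_{l=1}^pQ_lZ_lQ_l\succeq0 .
\]
Its trace is the total bias:
\begin{equation}\label{eq.trG}
\tr G=\sum_l\sum_{j\ge l}u_j\T Z_lu_j=\sum_ju_j\T X(\lambda_j)u_j .
\end{equation}
If $x$ is in the range of $Q_m$, then $Q_lx=x$ for all $l\le m$. Therefore
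\begin{equation}\label{eq.domG}
x\T Gx\ge\sum_{l\le m}x\T Z_lx=x\T X(\lambda_m)x .
\end{equation}

Fix $t>0$. Let $m-1$ be the number of indices $j$ with $v(\lambda_j)>t$, and let $g$ be the number of eigenvalues of $G$ larger than $t$. Consider an index $k$ with $m+g\le k\le p$. Then $m\le p$, and $v(\lambda_m)\le t$ because $v$ is decreasing.

Intersect the range of $Q_m$ with the sum of the eigenspaces of $G$ for eigenvalues at most $t$. This subspace has codimension at most $m-1+g\le k-1$. On it, \eqref{eq.domG} gives $x\T X(\lambda_m)x\le t\|x\|^2$. By the Courant--Fischer theorem, $b_k(\lambda_m)\le t$, and hence $t_k\le t$. We have shown that
\[
\#\{k:t_k>t\}\le\#\{j:v(\lambda_j)>t\}+\#\{k:\eig_kG>t\}.
\]
Integrating over $t\in(0,\infty)$ gives $\sum_kt_k\le\sum_jv(\lambda_j)+\tr G$. By \eqref{eq.trG}, the right-hand side is the cost.
\end{proof}

\begin{proof}[Proof of Property~\ref{prop.up}]
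We take spectral projections of successive compressions, a device reminiscent of Cuculescu's construction \cite{cuculescu}. Note that $r_1\ge\dots\ge r_p$.

Start from $Q=I_p$. Suppose that the current projection $Q\in\M$ has rank $k\ge1$, and choose $\lambda$ with $b_k(\lambda)+v(\lambda)=r_k$. View $QX(\lambda)Q$ as an operator on the range of $Q$. Let $\theta$ be its smallest eigenvalue, and let $P$ be the corresponding eigenprojection, of rank $j\ge1$. For large $c$, $P$ is an eigenprojection of $QX(\lambda)Q+c(I_p-Q)$, so $P\in\M$ by Lemma~\ref{lem.alg}.

The range of $Q$ has dimension $k$, so the Courant--Fischer theorem gives $\theta\le b_k(\lambda)$. Thus
\[
\tr\big(P[X(\lambda)+v(\lambda)I_p]\big)\le j\,r_k\le r_k+r_{k-1}+\dots+r_{k-j+1}.
\]
Add $(\lambda,P)$ to the list, replace $Q$ by $Q-P\in\M$, which has rank $k-j$, and repeat until $Q=0$. Each of $r_1,\dots,r_p$ is used exactly once.
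\end{proof}

\section{Proof of Theorem~\ref{thm.poly}}\label{app.poly}

Dividing $Y$ by $\sigma$ and $\Gamma$ by $\sigma^2$, we may take $\sigma=1$. Let $D=(n\,\Pi\Gamma)^{1/2\delta}\in\M$, whose eigenvalues are the $d_k$. We use the variable $x=\lambda^{-1/2\beta}$.

\begin{lemma}\label{lem.riemann}
For every $\eta\in(0,1)$ there is $\ell\ge1$, depending only on $(\eta,\beta,\delta,\omega)$, such that for $\ell\le x\le n/\ell$,
\[
(1-\eta)J_1x^{1-2\delta}D^{2\delta}\preceq\Pi B(\lambda)\preceq(1+\eta)J_1x^{1-2\delta}D^{2\delta},\qquad|v(\lambda)-J_2x|\le\eta J_2x .
\]
Moreover $\Pi B(\infty)\preceq c_3D^{2\delta}$, where $c_3=(1+\sup_m\omega_m)\sum_{i\ge1}i^{-2\delta}$.
\end{lemma}
\begin{proof}
Fix $u\in\R^p$ and let $a_i=n^{-1}i^{2\delta}u\T\Pi(h_ih_i\T)u\ge0$. If $u\T(\Pi\Gamma)u=0$, all the $a_i$ vanish by \eqref{HG}. Otherwise, scale $u$ so that $u\T(\Pi\Gamma)u=1$. Then $u\T D^{2\delta}u=n$ and $|a_1+\dots+a_m-m|\le m\omega_m$. The bound on $u\T\Pi B(\infty)u=n\sum_ia_ii^{-2\delta}$ follows by Abel summation.

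Let $\psi(y)=y^{4\beta-2\delta}(1+y^{2\beta})^{-2}$ and $H(y)=x^{-1}\sum_{i\le n\wedge xy}a_i$. Then
\[
\frac{u\T\Pi B(\lambda)u}{nx^{1-2\delta}}=\frac1x\sum_{i=1}^na_i\psi(i/x)=-\int_0^\infty H(y)\psi'(y)\,dy .
\]
Take any sequence of triples $(n,x,(a_i))$ satisfying the bounds on the partial sums, with $x\to\infty$ and $n/x\to\infty$. Then $H(y)\to y$ for every $y>0$, and $H(y)\le(1+\sup_m\omega_m)y$. Also $y\psi'(y)/\psi(y)$ is bounded and $\psi$ is integrable. By dominated convergence, the right-hand side tends to $-\int y\psi'(y)\,dy=\int\psi=J_1$. Since the sequence was arbitrary, a uniform $\ell$ exists.

The same argument, with $a_i=1$ and $\phi(y)=(1+y^{2\beta})^{-2}$ in place of $\psi$, treats $v(\lambda)=\sum_{i\le n}\phi(i/x)$.
\end{proof}

\begin{proof}[Proof of (i)]
Take $\eta=1/2$ and $n\ge\ell^2$. Below, $\lesssim$ and $\gtrsim$ hide constants depending only on $(\beta,\delta,\omega)$. By Theorem~\ref{thm.main}, it suffices to show that $t_k$ is of order $d_k^{2\delta}\wedge d_k\wedge n$. By monotonicity, for every $\lambda$,
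\[
b_k(\lambda)\wedge v(\lambda)\le t_k\le b_k(\lambda)\vee v(\lambda).
\]
For $x\in[\ell,n/\ell]$, Lemma~\ref{lem.riemann} shows that $b_k$ is of order $d_k^{2\delta}x^{1-2\delta}$ and that $v$ is of order $x$.
\begin{itemize}
\item If $\ell\le d_k\le n/\ell$, the choice $x=d_k$ shows that $t_k$ is of order $d_k$.
\item If $d_k<\ell$, the choice $x=\ell$ gives $t_k\gtrsim d_k^{2\delta}$, and $\lambda=\infty$ gives $t_k\lesssim d_k^{2\delta}$.
\item If $d_k>n/\ell$, the choice $x=n/\ell$ gives $t_k\gtrsim n$, and $\lambda=0$ gives $t_k\le n$.
\end{itemize}
In each case the order found is that of $d_k^{2\delta}\wedge d_k\wedge n$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $\eta=(\e/\kappa)\wedge(1/2)$, and let $x_\star$ attain the minimum defining $\kappa$. By scaling,
\begin{equation}\label{eq.scale}
J_1d^{2\delta}x^{1-2\delta}+J_2x\ge\kappa d\qquad(d\ge0,\ x>0),
\end{equation}
with equality when $x=x_\star d$. Choose $d_0\ge1$ such that $x_\star d_0\ge\ell$ and $J_1(d_0/\ell)^{2\delta-1}\ge\kappa$. Let $L$ be the largest of $\ell^2$, $\ell x_\star$, $\ell\kappa/J_2$, $c_3d_0^{2\delta}$ and $\kappa d_0$.

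For the upper bound, use the eigenprojections of $D$ as a resolution. To an eigenvalue $d\ge d_0$, attach $x=x_\star d$, which lies in $[\ell,n/\ell]$. The cost per dimension is then at most $(1+\eta)\kappa d$. To an eigenvalue $d<d_0$, attach $\lambda=\infty$. The cost per dimension is then at most $c_3d^{2\delta}\le L(d\wedge1)$.

For the lower bound, let $D'$ be obtained from $D$ by replacing the eigenvalues less than $d_0$ by $0$. We claim that
\begin{equation}\label{eq.cert}
\Pi B(\lambda)+v(\lambda)I_p\succeq(1-\eta)\kappa D'\qquad\text{for all }\lambda\in[0,\infty].
\end{equation}
This is a dual certificate of the kind used in \cite{ykl}. It is trivial if $D'=0$. Otherwise $n\ge Ld_1\ge\ell^2$, and there are three cases.
\begin{itemize}
\item For $x\in[\ell,n/\ell]$, use Lemma~\ref{lem.riemann} and \eqref{eq.scale}.
\item For $x<\ell$, monotonicity gives $\Pi B(\lambda)\succeq(1-\eta)J_1\ell^{1-2\delta}D^{2\delta}\succeq(1-\eta)\kappa D'$.
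\item For $x>n/\ell$, monotonicity gives $v(\lambda)\ge(1-\eta)J_2n/\ell\ge(1-\eta)\kappa d_1$.
\end{itemize}
By \eqref{eq.cert}, every resolution costs at least $(1-\eta)\kappa\tr D'$. Finally, $\tr D'\ge\sum_kd_k-d_0\sum_k(d_k\wedge1)$.
\end{proof}

\section{Proof of Property~\ref{prop.range}}\label{app.range}

Let $\Ro_0$ be the oracle risk of the family $\R I_p$. Both $\Ro(\M)$ and $\Ro_{\ST}$ lie between $\Ro_{\full}$ and $\Ro_0$, so it suffices to bound $\Ro_0/\Ro_{\full}$.

By compactness, the full oracle is attained by an orthonormal basis $(u_j)$ and parameters $\lambda_1\le\dots\le\lambda_p$ in $[0,\infty]$. Let $b=\sum_ju_j\T B(\lambda_j)u_j$. Then $\tr B(\lambda_1)\le b$ and $b+v(\lambda_1)\le np\,\Ro_{\full}$. By \eqref{eq.mono}, for $a\ge1$,
\[
np\,\Ro_0\le\tr B(a\lambda_1)+p\,v(a\lambda_1)\le a^2b+p\,v(a\lambda_1).
\]
The choice $a=1$ gives $\Ro_0\le p\,\Ro_{\full}$.

Now assume \eqref{HK}, and let $x=\lambda_1^{-1/2\beta}$. Since $\sigma^2(n\wedge\lfloor x\rfloor)/4\le v(\lambda_1)\le np\,\Ro_{\ST}=o(n)$, we have $x=o(n)$. Comparing sums with integrals of the decreasing function $\phi(y)=(1+y^{2\beta})^{-2}$ gives
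\[
v(a\lambda_1)\le a^{-1/2\beta}\sigma^2J_2x,\qquad
v(\lambda_1)+\sigma^2\ge\sigma^2x\int_0^{n/x}\phi=(1-o(1))\sigma^2J_2x .
\]
Choose $a^2=p^{4\beta/(4\beta+1)}$, so that $pa^{-1/2\beta}=a^2$. Then
\[
np\,\Ro_0\le(1+o(1))\,a^2\big(np\,\Ro_{\full}+\sigma^2\big).
\]
The term $\sigma^2$ is negligible because $np\,\Ro_{\full}\ge n\Ro_{\ST}\to\infty$.

For sharpness, take $h_i=\sqrt n\,i^{-\delta}z$, so that $\Gamma=zz\T$. If $z=\mathbf 1$, then \eqref{eq.rho} gives $\rho_{\AV}\to p^{1/2\delta-1}$. If $z=(1,0,\dots,0)\T$, then $\Pi\Gamma=I_p/p$ and $\rho_{\AV}\to p^{1-1/2\delta}$. Let $2\delta$ increase to $4\beta+1$. \qed

\section{Proof of Theorem~\ref{thm.est}}\label{app.est}

We take $\sigma=1$ and $\eta=\e/20$, and use two standard facts.
\begin{itemize}
\item[(G1)] A standard Gaussian $m\times m'$ matrix has expected operator norm at most $\sqrt m+\sqrt{m'}$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. See \cite{ds}.
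\item[(G2)] If $g$ is standard Gaussian and $G\succeq0$, then $|g\T Gg-\tr G|\le2\|G\|\sqrt s+2\|G\|_{\op}s$ with probability at least $1-2e^{-s}$. See \cite[Lemma~1]{lm}.
\end{itemize}
Let $L_m=(S_mY-F)\T(S_mY-F)$ and $R_m=\E L_m=B(\mu_m)+mI_p$. For a weight $W$, put
\[
\mathcal L(W)=\sum_m\tr(W_mL_m),\qquad\mathcal R(W)=\sum_m\tr(W_mR_m),\qquad q(W)=\tr(I_p-W_0)\le p .
\]
The matrix $\sum_m(S_mY-F)W_m$ is the product of the block row $((S_mY-F)W_m^{1/2})_m$ and the block column $(W_m^{1/2})_m$. The latter is an isometry, so $\|\widetilde F-F\|^2\le\mathcal L(\widehat W)$.

\subsection{Deviations}

\begin{lemma}\label{lem.dev}
There are an absolute constant $c_0\ge256$ and a random variable $Z\ge0$ with $p\,\E Z\le3$ such that, with $\xi=c_0(p+Z)/\eta^2$, for all $m\ge1$,
\[
\pm(L_m-R_m)\preceq\eta R_m+\xi I_p,\qquad\pm(U_m-E\T E-aI_p-L_m)\preceq\eta R_m+\xi I_p .
\]
Moreover $\|P_FE\|_{\op}\le4\sqrt{p+Z}$, where $P_F$ projects onto the column space of $F$.
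\end{lemma}
\begin{proof}
For $z\ge0$ and $0\le m\le N$, let $y_m=p+z+2\ln(1+m)$. Consider the four bounds
\[
\|PE\|_{\op}\le4\sqrt{y_m},\qquad\|E\T GE-(\tr G)I_p\|_{\op}\le8\sqrt{my_m}+16y_m,
\]
where $P$ projects onto the column space of $(I_n-S_m)F$ or of $S_m(I_n-S_m)F$, and $G$ is $S_m$ or $S_m^2$.

Each bound fails with probability at most $e^{-y_m}$. For $P$, which has rank at most $p$, this follows from (G1). For $G$, note that $\|G\|^2\le m$ and $\|G\|_{\op}\le1$. Apply (G2) with $s=4y_m$ on a $1/4$-net of the unit sphere of $\R^p$ with at most $9^p$ points. The operator norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on the net, and $2\cdot9^pe^{-4y_m}\le e^{-y_m}$.

Let $Z$ be the least $z\ge0$ for which all these bounds hold. Then $\PP(Z>z)\le7e^{-p-z}$, so $p\,\E Z\le7pe^{-p}\le3$. From now on $z=Z$. The case $m=0$ gives the bound on $P_FE$.

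For $m\ge1$ and a unit vector $u$, expanding the squares gives
\begin{align*}
u\T(L_m-R_m)u&=u\T(E\T S_m^2E-mI_p)u-2\langle Eu,S_m(I_n-S_m)Fu\rangle,\\
u\T(U_m-E\T E-aI_p-L_m)u&=2\langle Eu,(I_n-S_m)Fu\rangle-2u\T\big(E\T S_mE-(\tr S_m)I_p\big)u .
\end{align*}
With $b=u\T B(\mu_m)u$, both are at most, in absolute value,
\[
8\sqrt{by_m}+16\sqrt{my_m}+32y_m\le\frac\eta2(b+m)+\frac{192\,y_m}\eta .
\]
Since $\ln(1+m)\le3m^{1/3}$, Young's inequality gives $384\ln(1+m)/\eta\le\eta m/2+c/\eta^2$ for an absolute $c$. The lemma follows, because $u\T R_mu=b+m$.
\end{proof}

\subsection{Comparison with a fixed projective weight}

Set $a=3c_0p/\eta^2$, which defines $c_1$. Let $W^\circ$ be a deterministic projective weight. We write $\widehat{\mathcal L},\widehat{\mathcal R},\widehat q$ for the values at $\widehat W$, and $\mathcal L^\circ,\mathcal R^\circ,q^\circ$ for those at $W^\circ$.

We have $L_0=R_0=F\T F$ and $U_0-E\T E-L_0=E\T F+F\T E$. So $\operatorname{crit}(\widehat W)\le\operatorname{crit}(W^\circ)$ and Lemma~\ref{lem.dev} give
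\begin{equation}\label{eq.basic}
\widehat{\mathcal L}\le\mathcal L^\circ+a(q^\circ-\widehat q)+\eta(\widehat{\mathcal R}+\mathcal R^\circ)+\xi(\widehat q+q^\circ)+2\langle E,V\rangle,\qquad V=F(W_0^\circ-\widehat W_0).
\end{equation}
We bound the nuclear norm of $V$. Let $P'$ project onto the eigenspaces of $\widehat W_0$ for eigenvalues at least $1/2$. Let $P$ project onto the sum of the ranges of $I_p-P'$ and $I_p-W_0^\circ$. Its rank is at most $2\widehat q+q^\circ$. Since $\|FW_0\|^2\le\mathcal R(W)$ for every weight,
\[
\|VP\|_*\le\sqrt{2\widehat q+q^\circ}\,\Big(\sqrt{\widehat{\mathcal R}}+\sqrt{\mathcal R^\circ}\Big).
\]
Both $W_0^\circ$ and $P'$ act as the identity on the range of $I_p-P$. Hence $V(I_p-P)=FP'(I_p-\widehat W_0)(I_p-P)$. Using $P'\preceq2\widehat W_0$, we get
\[
\|V(I_p-P)\|_*\le\|FP'\|\,\|I_p-\widehat W_0\|\le\sqrt{2\widehat{\mathcal R}\,\widehat q}.
\]
Thus $\|V\|_*\le4[(\widehat q+q^\circ)(\widehat{\mathcal R}+\mathcal R^\circ)]^{1/2}$. Since $c_0\ge256$,
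\[
2\langle E,V\rangle\le2\|P_FE\|_{\op}\|V\|_*\le\eta(\widehat{\mathcal R}+\mathcal R^\circ)+\xi(\widehat q+q^\circ).
\]
Lemma~\ref{lem.dev} also gives $(1-\eta)\widehat{\mathcal R}\le\widehat{\mathcal L}+\xi\widehat q$, so $2\eta\widehat{\mathcal R}\le4\eta\widehat{\mathcal L}+\xi\widehat q$. Inserting these two bounds in \eqref{eq.basic},
\begin{align*}
(1-4\eta)\widehat{\mathcal L}&\le\mathcal L^\circ+2\eta\mathcal R^\circ+(a+2\xi)q^\circ+(3\xi-a)\widehat q\\
&\le\mathcal L^\circ+2\eta\mathcal R^\circ+2aq^\circ+5c_0pZ/\eta^2 .
\end{align*}
Taking expectations,
\begin{equation}\label{eq.exp}
(1-4\eta)\,\E\|\widetilde F-F\|^2\le(1+2\eta)(\mathcal R^\circ+2aq^\circ)+15c_0/\eta^2 .
\end{equation}

\subsection{Choice of the fixed weight}

Let an orthonormal basis $(u_j)$ and parameters $(\lambda_j)$ attain the full oracle, and let $\tau=\lceil a/\eta\rceil$. We define $W^\circ$ by assigning each vector $u$ of an orthonormal basis to an index $m$. Such a vector contributes $u\T R_mu+2a\,1_{\{m\ge1\}}$ to $\mathcal R^\circ+2aq^\circ$.

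If $v(\lambda_j)>\tau$, assign $u_j$ to $m=\lceil v(\lambda_j)\rceil$. Then $\mu_m\le\lambda_j$. The contribution of $u_j$ therefore exceeds its oracle cost by at most $1+2a\le3\eta\,v(\lambda_j)$.

Let $\mathcal U$ be the span of the remaining $u_j$, and let $m'=\tau\wedge N$. For each of these vectors $\mu_{m'}\le\lambda_j$. So the trace of $B(\mu_{m'})$ on $\mathcal U$ is at most their total oracle cost. Choose an orthonormal basis $(w_k)$ of $\mathcal U$ that diagonalizes the compression of $F\T F$, with eigenvalues $\theta_1\ge\theta_2\ge\cdots$. By interlacing, $\theta_k\le s_k^2$. Assign $w_k$ to $m'$ if $\theta_k>\tau+2a$, and to $0$ otherwise. In both cases its contribution is at most $w_k\T B(\mu_{m'})w_k+\theta_k\wedge(\tau+2a)$.

Summing all the contributions,
\[
\mathcal R^\circ+2aq^\circ\le(1+3\eta)\,np\,\Ro_{\full}+\sum_k\big(s_k^2\wedge(\tau+2a)\big).
\]
The last sum is at most $c\,\eta^{-3}\Delta(F)$ for an absolute $c$. We conclude with \eqref{eq.exp}, since $(1+2\eta)(1+3\eta)/(1-4\eta)\le1+\e$. \qed

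\section{Proof of Theorem~\ref{thm.minimax}}\label{app.minimax}

We take $\sigma=1$.

\begin{proof}[Proof of (i)]
We use a van Trees argument on the orthogonal group with the uniform prior, as Wahl \cite{wahl} does for principal subspaces. Rotating $F$, we may assume that $F\T F=\operatorname{diag}(s_1^2,\dots,s_p^2)$. Projecting $\widehat F$ onto the ball of radius $\|F\|$, we may assume that it is bounded. Let $O$ be Haar distributed and independent of $E$, and let $Y=FO+E$.

Let $(e_k)$ be the canonical basis of $\R^p$. For $k<l$, put $\Omega_{kl}=e_ke_l\T-e_le_k\T$ and $a_{kl}=s_k^2+s_l^2$. The matrices $F\Omega_{kl}$ are pairwise orthogonal, and $\|F\Omega_{kl}\|^2=a_{kl}$.

The Haar integral of $O\mapsto\E_{FO}\langle\widehat F-FO,F\Omega_{kl}O\rangle$ is unchanged when $O$ is replaced by $e^{t\Omega_{kl}}O$. We differentiate at $t=0$, which is allowed because $\widehat F$ is bounded. The Gaussian score is $\langle E,F\Omega_{kl}O\rangle$, so
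\[
a_{kl}=\E\big\langle\widehat F-FO,\ \Xi_{kl}\big\rangle,\qquad\Xi_{kl}=\langle E,F\Omega_{kl}O\rangle F\Omega_{kl}O+F\Omega_{kl}^2O .
\]
Let $w_{kl}=w_{lk}=1/(a_{kl}+p-1)$. Put $\Xi=\sum_{k<l}w_{kl}\Xi_{kl}$ and $S=\sum_{k<l}w_{kl}a_{kl}$, so that $S=\E\langle\widehat F-FO,\Xi\rangle$. Since $\Omega_{kl}^2=-e_ke_k\T-e_le_l\T$,
\[
\E\|\Xi\|^2=\sum_{k<l}w_{kl}^2a_{kl}^2+\sum_ks_k^2\Big(\sum_{l\ne k}w_{kl}\Big)^2\le\sum_{k<l}w_{kl}^2a_{kl}(a_{kl}+p-1)=S .
\]
By the Cauchy--Schwarz inequality, $\E\|\widehat F-FO\|^2\ge S$. Finally, $y\mapsto y/(y+p-1)$ is increasing, so
\[
S\ge\frac{p-1}2\sum_k\frac{s_k^2}{s_k^2+p-1}\ge\frac14\sum_k\big(s_k^2\wedge(p-1)\big)\ge\frac{\Delta(F)}8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Here $b_k$ and $t_k$ refer to $F$ and to the full family.

\emph{Upper bound.} For $G\in\Theta(F)$, the balance levels of $G$ are at most those of $F$. Taking $\lambda=\infty$ shows that $\Delta(G)\le\Delta(F)$. Also $\Delta(F)\ge1$, because $\|F\|\ge1$. The upper bound now follows from Theorems~\ref{thm.main} and~\ref{thm.est}.

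\emph{Lower bound.} The class $\Theta(F)$ contains every $FO$, so by (i) the minimax risk is at least $\Delta(F)/8$. We may assume that $K$ is diagonal. Let $\lambda_k\in(0,\infty]$ satisfy $b_k(\lambda_k)=v(\lambda_k)=t_k$, and put $N_k=N(\lambda_k)$. Then $N_1\ge\dots\ge N_p$ and
\[
N_k/4\le t_k\le s_k^2\wedge c_K(1+N_k).
\]
Let $k_0=\#\{k:N_k\ge p\}$ and $\nu=\sum_{k\le k_0}N_k$. The last display gives
\[
T_{\full}\le c_K\big(2\nu+\Delta(F)\big).
\]
It remains to bound the minimax risk from below by a multiple of $\nu$, when $k_0\ge1$.

Draw $G$ with independent $\mathcal N(0,1/100)$ entries at the $\nu$ positions $(i,k)$ with $k\le k_0$ and $i\le N_k$, and zeros elsewhere. For $k\le k_0$, let $G^{(k)}$ be $G$ with its first $k-1$ columns set to zero. Its nonzero entries lie in an $N_k\times p$ block, and it is the conditional expectation of a full Gaussian matrix on that block. By Jensen's inequality and (G1), with probability at least $1-pe^{-9p/2}\ge0.98$,
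\[
\|G^{(k)}\|_{\op}\le\frac{\sqrt{N_k}+4\sqrt p}{10}\le\frac{\sqrt{N_k}}2\le\sqrt{t_k}\qquad\text{for all }k\le k_0 .
\]
For $i\le N_k$ we have $n\lambda/(\gamma_i+n\lambda)\le1\wedge(\lambda/\lambda_k)$. On the above event, the Courant--Fischer theorem and \eqref{eq.mono} therefore give, for $k\le k_0$ and all $\lambda$,
\[
\eig_kB_G(\lambda)\le\|(I_n-A_\lambda)G^{(k)}\|_{\op}^2\le\big(1\wedge(\lambda/\lambda_k)\big)^2\,t_k\le b_k(\lambda).
\]
For $k>k_0$ the left-hand side is zero. Thus $\PP(G\in\Theta(F))\ge0.98$.

Given $Y=G+E$, the $\nu$ random entries of $G$ are independent Gaussian variables with variance $1/101$. By Anderson's inequality \cite{anderson}, among balls of a given radius, the one centred at the mean has the largest Gaussian probability. Together with Chernoff's bound, this gives, for every estimator,
\[
\PP\big(\|\widehat F-G\|^2\le\nu/404\big)\le\PP(\chi^2_\nu\le\nu/4)\le(e^{3/4}/4)^{\nu/2}\le0.73 .
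\]
So with probability at least $1/4$, $G$ belongs to $\Theta(F)$ and the loss exceeds $\nu/404$. The minimax risk is therefore at least $\nu/1616$.
\end{proof}

\end{document}
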